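# A Global Convergence Rate of the *em* Algorithm for Generalized Bradley-Terry Models

Claude

*Autonomous unpublished manuscript*

The *em* algorithm of Fujimoto, Hino, and Murata estimates a generalized Bradley-Terry model by minimizing a weighted sum of Kullback-Leibler divergences from data manifolds. Their convergence theorem gives no rate, and its boundary condition excludes pairwise comparisons of three or more items. This letter gives a quantitative theorem for positive observed ratios and weights. We first determine exactly which comparison designs have a unique minimizer in the open simplex for all data. Whenever such a minimizer exists, every iteration, from any point of the open simplex, divides $e^K-1$ by at least a fixed factor larger than one, where $K$ is the divergence from the minimizer to the current estimate. For comparisons of single items on a connected graph, the factor is at least $1+\lambda$, where $\lambda$ is the spectral gap of a Markov chain defined at the minimizer. The coefficient of $\lambda$ is optimal. For comparisons of groups, our rate contains the smallest estimated probability, and an example shows that this cannot be avoided in general.

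## 1 Introduction

The Bradley-Terry (BT) model (Bradley & Terry, 1952) explains the outcomes of comparisons by giving each item a positive strength. Suppose, for example, that player A has won 6 of 10 games against player B. This suggests that their strengths are in the ratio 6:4. In a whole league, such ratios usually contradict one another, and an estimator has to reconcile them. Fujimoto, Hino, and Murata (2011) represent each observed ratio as a flat submanifold of the probability simplex. They then use the *em* algorithm (Amari, 1995) to find the point nearest to these submanifolds in Kullback-Leibler (KL) divergence. Their theorem 6 states that the limit is the unique global minimizer under three conditions. They also report slow convergence.

Several general results bear on this algorithm. The theory of Csiszár and Tusnády (1984) gives convergence to the minimum value with an error of order $1/t$ after $t$ iterations. Geometric rates for EM and *em* algorithms are known near a nondegenerate solution (Kunstner, Kumar, & Schmidt, 2021; Hayashi, 2022) and under a logarithmic Sobolev inequality (Caprio & Johansen, 2024). The closest recent result, by Chu and Li (2026), gives a global geometric rate for multiplicative updates under a curvature bound that holds everywhere. For the BT likelihood, which is a different objective, graph spectra appear in the analyses of Vojnović, Yun, and Zhou (2023) and Han, Lu, and Xu (2026).

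We prove a global geometric rate that is determined at the minimizer alone. For comparisons of single items on a connected graph, with positive ratios and weights, the minimizer $\hat Q$ exists and is unique. Every step from a positive estimate then satisfies

$$
e^{D_{KL}(\hat Q,Q(t+1))}-1\le\frac{e^{D_{KL}(\hat Q,Q(t))}-1}{1+\lambda},
$$

where $\lambda$ is the spectral gap of a Markov chain on the comparison graph, defined from $\hat Q$. The ratios need not be consistent. Passing from a spectral gap to a contraction of KL divergence usually costs a factor that depends on the smallest probability (see Makur & Zheng, 2015). No such factor appears here, because the *e*-step and the *m*-step control complementary parts of one integral of variances. We also give a geometric rate for arbitrary group comparisons whenever there is a unique positive minimizer. This includes every case covered by the theorem of Fujimoto et al. (2011).

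Section 2 recalls the estimator and examines the earlier conditions. Section 3 characterizes uniqueness and proves the convergence theorem. Section 4 shows in what sense the rate is sharp, section 5 evaluates it for two pairwise designs, and section 6 concludes.

## 2 Bradley-Terry Model and Its *em* Estimation

This section fixes the notation, following Fujimoto et al. (2011).

**2.1 Data Manifolds.** Let $\Lambda$ be a set of $d\ge2$ items. Let $\mathcal M$ be the open simplex of distributions $Q=\{\theta_i\}_{i\in\Lambda}$, and let $\overline{\mathcal M}$ be its closure. A superscript $n=1,\dots,N$ indexes comparisons. Comparison $n$ consists of:

- disjoint nonempty groups $\Lambda^n_1,\dots,\Lambda^n_{M^n}$ with $M^n\ge2$, the remaining items forming $\Lambda_0^n$;
- observed ratios $\alpha^n_m>0$ with $\sum_{m=1}^{M^n}\alpha^n_m=1$;
- a weight $w^n>0$, where $\sum_nw^n=1$.

The data manifold $\mathcal D^n$ is the set of $P\in\mathcal M$ whose masses on $\Lambda^n_1,\dots,\Lambda^n_{M^n}$ are proportional to the ratios. The data are *consistent* if all $\mathcal D^n$ have a common point. The objective is

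$$
F(Q)=\sum_nw^n\min_{P\in\mathcal D^n}D_{KL}(P,Q),\qquad D_{KL}(P,Q)=\sum_i p_i\log\frac{p_i}{\theta_i}. \tag{2.1}
$$

We call the collection of groups the *design*. A design is *individual* if every group is a single item, and *pairwise* if in addition every $M^n$ equals 2. An individual design is *connected* if the graph joining items that are compared with each other is connected.

**2.2 Projections.** Put

$$
q^n_m=\sum_{i\in\Lambda^n_m}\theta_i,\qquad G^n(Q)=\prod_{m=1}^{M^n}\Big(\frac{q^n_m}{\alpha^n_m}\Big)^{\alpha^n_m},\qquad Z^n(Q)=q_0^n+G^n(Q).
$$

The inequality of arithmetic and geometric means gives $Z^n\le1$ on $\overline{\mathcal M}$. For $Q\in\mathcal M$, define $P^n(Q)=\{\pi_i^n\}\in\mathcal D^n$ by

$$
\pi^n_i=\frac{\theta_i}{Z^n}\quad(i\in\Lambda^n_0),\qquad \pi^n_i=\frac{\alpha^n_mG^n}{q^n_m}\,\frac{\theta_i}{Z^n}\quad(i\in\Lambda^n_m,\ m\ge1). \tag{2.2}
$$

Since $\sum_m\alpha_m^n\log(\alpha_m^nG^n/q_m^n)=0$, we have

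$$
\sum_ip_i\log\frac{\pi_i^n}{\theta_i}=-\log Z^n(Q)\qquad\text{for every }P=\{p_i\}\in\mathcal D^n. \tag{2.3}
$$

Thus $D_{KL}(P,Q)=D_{KL}(P,P^n(Q))-\log Z^n(Q)$ on $\mathcal D^n$. It follows that $P^n(Q)$ is the *e*-projection of $Q$ and that

$$
F(Q)=-\sum_nw^n\log Z^n(Q). \tag{2.4}
$$

We use equation 2.4 to extend $F$ to the nonnegative orthant. Each $Z^n$ is concave, so $F$ is convex. It is continuous as a map from $\overline{\mathcal M}$ to $[0,\infty]$.

**Algorithm 1:** *em* Estimation (Fujimoto et al., 2011)

> **initialize** $Q(0)\in\mathcal M$
>
> **repeat** for $t=0,1,\dots$
>
> ***e*-step** compute $P^n(Q(t))$ for every $n$
>
> ***m*-step** set $Q(t+1)=\sum_nw^nP^n(Q(t))$

Write $Q^+=\{\theta_i^+\}\in\mathcal M$ for the result of one iteration from $Q$. Differentiation of equation 2.4 gives

$$
\theta_i^+=-\theta_i\,\partial_iF(Q). \tag{2.5}
$$

At a minimizer $\hat Q\in\mathcal M$, the derivative $\partial_iF$ does not depend on $i$. Hence $\hat Q^+=\hat Q$ and $\partial_iF(\hat Q)=-1$.

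**2.3 Comparison with Earlier Conditions.** Fujimoto et al. (2011) assume that two comparisons have different groups, that the data manifolds have at most one common point, and that $F=\infty$ on the boundary of $\mathcal M$. The last condition serves to keep the minimizer off the boundary, so it must refer to the continuous extension of $F$.

Let $\theta_i$ be the only vanishing coordinate of $Q$. Then $Z^n(Q)=0$ requires that $\{i\}$ be a group and that $\Lambda_0^n=\emptyset$. The boundary condition therefore implies the following:

$$
\text{each item is a group by itself in some comparison that involves all items.} \tag{2.6}
$$

No pairwise design with $d\ge3$ has this property.

By equation 2.5, algorithm 1 is a multiplicative gradient method. The geometric rate of Chu and Li (2026, theorem 7) requires a $\mu>0$ such that

$$
\nabla^2F-\nabla F\nabla F^{\mathsf T}\succeq\mu\{\operatorname{diag}(-\partial_iF/\theta_i)-\nabla F\nabla F^{\mathsf T}\}
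$$

throughout the positive orthant. This fails for any connected pairwise design in which some item $j$ is compared with neither of two other items. Give those two items mass $1/2$ each, and let all other masses except $\theta_j$ tend to zero. As a function of $\theta_j$, $F$ tends, with its derivatives, to $-\sum w^n\log(c^n+\theta_j)$. The sum is over the comparisons that omit $j$, and every $c^n$ is positive. As $\theta_j\to0$, the $(j,j)$ entry stays bounded on the left and diverges on the right.

## 3 Convergence Based on a Spectral Gap

We first settle existence and uniqueness. We then decompose the progress of one iteration and bound it from below.

**3.1 Irreducible Designs.** The following notion plays the role of the connectivity condition of Ford (1957) for the BT likelihood. It resembles the absence of siphons in a reaction network (Angeli, De Leenheer, & Sontag, 2007).

**Definition 1.** *Irreducible design: A set $S\subset\Lambda$ splits comparison $n$ if it meets some, but not all, of $\Lambda_1^n,\dots,\Lambda^n_{M^n}$. A design is irreducible if every nonempty proper subset of $\Lambda$ splits some comparison.*

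An individual design is irreducible exactly when it is connected. Condition 2.6 also implies irreducibility: for a nonempty $S$ and $i\notin S$, the comparison supplied by that condition is split by $S$.

**Theorem 1.** *Existence and uniqueness: The function $F$ has exactly one minimizer in $\mathcal M$ for every choice of ratios and weights iff the design is irreducible.*

**Proof.** Let the design be irreducible. Let $Q$ minimize $F$ on $\overline{\mathcal M}$, so that all $Z^n(Q)>0$. Suppose that its support $S$ is a proper subset of $\Lambda$, and put $Q_\varepsilon=\{(1-\varepsilon)\theta_i+\varepsilon/d\}$. Monotonicity and homogeneity give $Z^n(Q_\varepsilon)\ge(1-\varepsilon)Z^n(Q)$ for all $n$.

Choose a comparison $n$ split by $S$, and let $\beta\in(0,1)$ be the total ratio of the groups that $S$ misses. Then $G^n(Q)=0$, while $G^n(Q_\varepsilon)\ge c\varepsilon^\beta$ for some $c>0$ and all small $\varepsilon$. Therefore

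$$
F(Q_\varepsilon)\le F(Q)-\log(1-\varepsilon)-w^n\log(1+c\varepsilon^\beta)<F(Q)
$$

for small $\varepsilon$, a contradiction. Every minimizer thus lies in $\mathcal M$.

If there were two minimizers, $F$ would be constant between them by convexity. It is real analytic on $\mathcal M$, so it would be constant on the whole chord through them. By continuity, an end of the chord would be a minimizer on the boundary, which is impossible.

Conversely, suppose that a nonempty proper set $S$ splits no comparison, and let $Q$ be uniform on $S$. If $S$ meets all groups of comparison $n$, choose $\alpha^n_m$ proportional to $q^n_m$. Otherwise $q_0^n=1$, and we choose any ratios. In both cases $Z^n(Q)=1$, so $F(Q)=0$. If $F$ has a minimizer in $\mathcal M$, then $F$ vanishes on the segment from that point to $Q$, and the minimizer is not unique. ∎

**3.2 Two Spectral Gaps.** For the rest of section 3, assume only that $F$ has exactly one minimizer $\hat Q$ in $\mathcal M$. A hat denotes evaluation at $\hat Q$. Put $\hat\psi^n=\hat G^n/\hat Z^n$ and $\hat\theta_{\min}=\min_i\hat\theta_i$.

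Draw a pair $(n,i)$ with probability $w^n\hat\pi^n_i$, and let $E$ and $\operatorname{Var}$ refer to this distribution. Since $\hat Q^+=\hat Q$, the item $i$ has distribution $\hat Q$. Let $B^n$ be the set of items that are groups by themselves in comparison $n$. Define the *cell* $x$ of $(n,i)$ to be $(n,B^n)$ if $i\in B^n$, and $(n,\{i\})$ otherwise.

**Definition 2.** *Comparison gap: For a function $u$ on $\Lambda$, let*

$$
\mathcal E(u)=E[\operatorname{Var}(u\mid x)]=\sum_nw^n\sum_{\{i,j\}\subset B^n}\frac{\hat\pi^n_i\hat\pi^n_j}{\sum_{l\in B^n}\hat\pi^n_l}(u_i-u_j)^2. \tag{3.1}
$$

*The comparison gap $\lambda\in[0,1]$ is the minimum of $\mathcal E(u)/\operatorname{Var}(u)$ over nonconstant $u$.*

This is the spectral gap of the reversible chain that draws a cell given the item and then an item given the cell. In a pairwise design, comparison $n$ contributes an edge of weight $w^n\hat\psi^n\alpha^n_1\alpha^n_2$.

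Let $E^nu=\sum_i\hat\pi_i^nu_i$, and let $\bar u^n_m=\sum_{i\in\Lambda_m^n}\hat\theta_iu_i/\hat q^n_m$. We write $\operatorname{Var}_{\alpha^n}$ for the variance over $m=1,\dots,M^n$ with probabilities $\alpha_m^n$.

**Definition 3.** *Curvature gap: Let*

$$
\mathcal H(u)=\sum_nw^n\{\hat\psi^n\operatorname{Var}_{\alpha^n}(\bar u^n)+(E^nu)^2\}. \tag{3.2}
$$

*The curvature gap $\gamma$ is the minimum of $\mathcal H(u)$ subject to $Eu=0$ and $Eu^2=1$.*

For $Q=\{\hat\theta_i(1+u_i)\}$, substitution gives

$$
\frac{Z^n(Q)}{\hat Z^n}=1+E^nu-\xi^n,\qquad \xi^n=\hat\psi^n\Big\{\sum_m\alpha^n_m(1+\bar u^n_m)-\prod_m(1+\bar u^n_m)^{\alpha^n_m}\Big\}. \tag{3.3}
$$

**Lemma 1.** *Properties of the gaps: The form $\mathcal H$ is the Hessian of $F$ at $\hat Q$ in the coordinates $u$, and $\gamma>0$. For a connected individual design,*

$$
0<\lambda\le\gamma\le\lambda+\sum_nw^n\sum_i\frac{(\hat\pi^n_i-\hat\theta_i)^2}{\hat\theta_i}. \tag{3.4}
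$$

*In particular, $\gamma=\lambda$ if the data on such a design are consistent.*

**Proof.** To second order, $\xi^n=\frac12\hat\psi^n\operatorname{Var}_{\alpha^n}(\bar u^n)$. Inserting equation 3.3 into equation 2.4 gives the Hessian.

Suppose that $\mathcal H(u)=0$ for some $u\ne0$ with $Eu=0$. Then $E^nu=0$, and $\bar u^n_m$ does not depend on $m$. By equation 3.3, $F$ is constant in direction $u$, which contradicts uniqueness.

For an individual design, $\mathcal H(u)=\mathcal E(u)+\sum_nw^n(E^nu)^2$. Connectedness gives $\lambda>0$. When $Eu=0$, we have $E^nu=\sum_i(\hat\pi_i^n-\hat\theta_i)u_i$, and the Cauchy-Schwarz inequality gives the upper bound. Consistent data have $\hat P^n=\hat Q$ for all $n$. ∎

**3.3 Decomposition of One Iteration.** Put

$$
K(Q)=D_{KL}(\hat Q,Q),\qquad \Phi(Q)=e^{K(Q)}-1.
$$

For $Q\in\mathcal M$, consider the random variables

$$
f=\frac{\theta_i}{\hat\theta_i},\qquad g=\frac{\pi^n_i}{\hat\pi^n_i},\qquad f^+=\frac{\theta^+_i}{\hat\theta_i}=E[g\mid i].
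$$

All three have mean one. By equation 2.2, $\pi_i^n=\alpha_m^nG^n/Z^n$ when $\Lambda_m^n=\{i\}$. Hence $g$ takes the same value for all $i\in B^n$, and it is a function of the cell $x$. Let $\tilde K=-E\log g$.

The next lemma is an exact form of the three-point and four-point properties of Csiszár and Tusnády (1984).

**Lemma 2.** *Progress of the two steps: We have*

$$
K(Q)-\tilde K=F(Q)-F(\hat Q)=E\Big[g\log\frac gf-g+f\Big], \tag{3.5}
$$

$$
\tilde K-K(Q^+)=E\Big[\frac g{f^+}-1-\log\frac g{f^+}\Big]\ge0. \tag{3.6}
$$

**Proof.** Apply equation 2.3 at $Q$ and at $\hat Q$. For fixed $n$, the mean of $\log(g/f)$ under any $P\in\mathcal D^n$ is $\log\hat Z^n-\log Z^n(Q)$. Take first $P=\hat P^n$ and then $P=P^n(Q)$, and average over $n$. This gives

$$
E\log(g/f)=F(Q)-F(\hat Q)=E[g\log(g/f)].
$$

Since $K(Q)=-E\log f$ and $Ef=Eg$, equation 3.5 follows. Equation 3.6 follows from $K(Q^+)=-E\log f^+$ and $E[g/f^+]=1$. ∎

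**3.4 A Truncation Inequality.** To use the gap $\lambda$, we compare both integrands with squared differences. Applying a quadratic inequality to truncations is a familiar device (Bakry, Coulhon, Ledoux, & Saloff-Coste, 1995). What we need is the particular combination in lemma 4.

For $a,b>0$, write $a\wedge r=\min(a,r)$ and define

$$
k_1(a,b)=\int_0^\infty\frac{(a\wedge r-b\wedge r)^2}{2r^2}\,dr,\qquad k_2(a,b)=\int_0^\infty\frac{(a\wedge r-b\wedge r)^2}{r^3}\,dr.
$$

These functions are symmetric. For $a\ge b$, integration over $[b,a]$ and $[a,\infty)$ gives

$$
k_1(a,b)=a-b-b\log\frac ab,\qquad k_2(a,b)=\log\frac ab-1+\frac ba. \tag{3.7}
$$

**Lemma 3.** *Quadratic lower bounds: For all $a,b>0$,*

$$
k_1(a,b)\le a\log\frac ab-a+b,\qquad k_2(a,b)\le\frac ab-1-\log\frac ab.
$$

**Proof.** Both are equalities when $a\le b$. For $z=a/b\ge1$, they reduce to $2(z-1)/(z+1)\le\log z$ and $2\log z\le z-1/z$. These hold at $z=1$, and comparison of derivatives extends them to $z\ge1$. ∎

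**Lemma 4.** *Truncation inequality: If $Y>0$ takes finitely many values and $EY=1$, then*

$$
\int_0^\infty\operatorname{Var}(Y\wedge r)\Big(\frac1{2r^2}+\frac1{r^3}\Big)dr\ \ge\ 1-e^{E\log Y}. \tag{3.8}
$$

**Proof.** Let $\tilde Y$ be an independent copy of $Y$. For $s>0$, put $p=\Pr(Y>s)$ and

$$
A=E(Y\wedge s),\qquad C=e^{E\log(Y\wedge s)},\qquad V_j=\tfrac12E\,k_j(Y\wedge s,\tilde Y\wedge s)\quad(j=1,2).
$$

At $s=\max Y$, we have $A=1$, and equation 3.8 reads $V_1+V_2\ge1-C$. It therefore suffices to prove that

$$
R:=V_1+AV_2-A+C\ge0\qquad\text{for all }s>0.
$$

The functions $A,C,V_1,V_2$ are continuous, and they are smooth between consecutive values of $Y$. Put $a=A/s$ and $c=C/s$, and note that $0\le p\le a\le1$.

Only pairs with exactly one of $Y,\tilde Y$ above $s$ contribute to the derivatives of $V_1$ and $V_2$. For $b<s$, equation 3.7 gives $\partial_sk_1(s,b)=1-b/s$ and $\partial_sk_2(s,b)=(1-b/s)/s$. Thus, between the values of $Y$,

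$$
A'=p,\qquad C'=pc,\qquad V_1'=p(1-a),\qquad sV_2'=p(1-a).
$$

Consequently,

$$
R'=p\Psi,\qquad\text{where }\Psi=V_2+c-a^2.
$$

Using $sa'=p-a$ and $sc'=-(1-p)c$, we obtain

$$
s\Psi'=p(1-a)-(1-p)c-2a(p-a).
$$

Substitution of $c=\Psi+a^2-V_2$ turns this into

$$
s\Psi'+(1-p)\Psi=(1-p)V_2+a(a-p)+p(1-a)^2\ge0.
$$

For $s\le\min Y$, both $\Psi$ and $R$ vanish. Beyond that point, $\Psi(s)\exp\{\int_{\min Y}^s(1-p(r))\,dr/r\}$ is nondecreasing. Hence $\Psi\ge0$, and then $R\ge0$. ∎

**3.5 Lower Bounds on the Progress.** Each of the two gaps now gives a bound.

**Lemma 5.** *Bound by the comparison gap: For every $Q\in\mathcal M$,*

$$
K(Q)-K(Q^+)\ge\lambda\{1-e^{-K(Q^+)}\}.
$$

**Proof.** We use the classical relation between a spectral gap and maximal correlation (Liu, Wong, & Kong, 1994). Let $u$ be a function of $i$ and $v$ a function of $x$, with standard deviations $\sigma_u$ and $\sigma_v$. Definition 2 gives $\operatorname{Var}(E[u\mid x])\le(1-\lambda)\sigma_u^2$. Hence $\operatorname{Cov}(u,v)\le\sqrt{1-\lambda}\,\sigma_u\sigma_v$, and

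$$
E(v-u)^2\ge\sigma_v^2+\sigma_u^2-2\sqrt{1-\lambda}\,\sigma_u\sigma_v\ge\lambda\sigma_v^2. \tag{3.9}
$$

Apply this with $v=g\wedge r$, once for $u=f\wedge r$ and once for $u=f^+\wedge r$. Lemmas 2 to 4 yield

$$
\begin{aligned}
K(Q)-K(Q^+)&\ge E\,k_1(g,f)+E\,k_2(g,f^+)\\
&\ge\lambda\int_0^\infty\operatorname{Var}(g\wedge r)\Big(\frac1{2r^2}+\frac1{r^3}\Big)dr\\
&\ge\lambda(1-e^{-\tilde K}).
\end{aligned}
$$

Finally, $\tilde K\ge K(Q^+)$ by equation 3.6. ∎

**Lemma 6.** *Bound by the curvature gap: For every $Q\in\mathcal M$,*

$$
F(Q)-F(\hat Q)\ge\frac{\gamma\hat\theta_{\min}}{36}\min\{K(Q),1\}.
$$

**Proof.** Put $u=f-1$, so that $Eu=0$. Suppose first that $\max_i|u_i|\le1/2$. As observed by Aldaz (2009), the arithmetic mean exceeds the geometric mean by at least the variance of the square roots. Here this follows from

$$
\prod_m(1+\bar u_m^n)^{\alpha_m^n}\le\Big(\sum_m\alpha_m^n\sqrt{1+\bar u_m^n}\Big)^2.
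$$

The square root has slope at least $1/\sqrt6$ on $[1/2,3/2]$, so $\xi^n\ge\hat\psi^n\operatorname{Var}_{\alpha^n}(\bar u^n)/6$.

For $|y|\le1/2$, we have

$$
y^2/3\le y-\log(1+y)\le y^2. \tag{3.10}
$$

With $y=E^nu$, it follows that

$$
-\log(1+y-\xi^n)\ge-\log(1+y)+\frac{\xi^n}{1+y}\ge-y+\frac{y^2}3+\frac23\xi^n.
$$

Average over $n$, using equation 3.3 and $\sum_nw^nE^nu=0$. This gives

$$
F(Q)-F(\hat Q)\ge\mathcal H(u)/9\ge\gamma Eu^2/9. \tag{3.11}
$$

Since $K(Q)=E[u-\log(1+u)]\le Eu^2$, the claim holds in this case.

Otherwise, move from $Q$ toward $\hat Q$ until $\max_i|u_i|=1/2$. By convexity, this does not increase $F$. At the new point, $Eu^2\ge\hat\theta_{\min}/4$, and equation 3.11 gives the claim. ∎

**3.6 Convergence Property.** We can now state the main result.

**Theorem 2.** *Global contraction of algorithm 1: Suppose that $F$ has exactly one minimizer $\hat Q$ in $\mathcal M$, as it does for every irreducible design. Put*

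$$
\kappa=\max\Big\{\lambda,\ \frac{\gamma\hat\theta_{\min}}{36}\Big\}>0.
$$

*Then, for every $Q(0)\in\mathcal M$ and every $t\ge0$,*

$$
\Phi(Q(t+1))\le\frac{\Phi(Q(t))}{1+\kappa}, \tag{3.12}
$$

$$
F(Q(t))-F(\hat Q)\le D_{KL}(\hat Q,Q(t))\le\frac{\Phi(Q(0))}{(1+\kappa)^t}. \tag{3.13}
$$

*For a connected individual design, these bounds hold with $\kappa\ge\lambda>0$ for all positive ratios and weights.*

**Proof.** Write $K=K(Q)$ and $K^+=K(Q^+)$. Lemma 2 gives $K-K^+\ge F(Q)-F(\hat Q)\ge0$. In particular, $\min\{K,1\}\ge1-e^{-K^+}$. Lemmas 5 and 6 therefore give $K-K^+\ge\kappa(1-e^{-K^+})$. Hence

$$
e^K\ge e^{K^+}\{1+\kappa(1-e^{-K^+})\}=e^{K^+}+\kappa(e^{K^+}-1),
$$

which is equation 3.12. Equation 3.13 follows from $K^+\ge0$ and $K\le\Phi$. The remaining statements come from theorem 1 and lemma 1. ∎

Because condition 2.6 implies irreducibility, theorem 2 contains theorem 6 of Fujimoto et al. (2011). Their other two conditions are not needed.

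**Corollary 1.** *Number of iterations: Consider a connected individual design, let $Q(0)$ be uniform, and let $0<\varepsilon\le1$. If*

$$
t\ge\frac2\lambda\log\frac d\varepsilon,
$$

*then $F(Q(t))-F(\hat Q)\le D_{KL}(\hat Q,Q(t))\le\varepsilon$. If $\varepsilon=\hat\theta_{\min}\delta^2/3$ with $0<\delta\le1/2$, then also $|\theta_i(t)/\hat\theta_i-1|\le\delta$ for every $i$.*

**Proof.** Use $K(Q(0))\le\log d$ and $\log(1+\lambda)\ge\lambda/2$ in equation 3.13. For the last claim, each term of $K=\sum_i\hat\theta_i\{u_i-\log(1+u_i)\}$ is nonnegative. By equation 3.10 and monotonicity on either side of zero, a term with $|u_i|>\delta$ would exceed $\hat\theta_{\min}\delta^2/3$. ∎

## 4 Sharpness of the Rate

This section shows that neither term in $\kappa$ can be substantially improved. For data with a unique minimizer in $\mathcal M$, let

$$
\rho=\sup_{Q\in\mathcal M,\ Q\ne\hat Q}\frac{\Phi(Q^+)}{\Phi(Q)}.
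$$

Theorem 2 says that $\rho\le1/(1+\kappa)$.

**Theorem 3.** *Lower bounds on the contraction factor:*

1. *For every such data set and every $t$, the supremum of $\Phi(Q(t))/\Phi(Q(0))$ over $Q(0)\ne\hat Q$ is at least $(1-\gamma)^{2t}$. In particular, consistent data on a connected individual design satisfy*
$$(1-\lambda)^2\le\rho\le1/(1+\lambda).$$
2. *For each $N\ge2$, there is a sequence of consistent data sets on a connected pairwise design with $\lambda\to1/N$ and $\liminf\rho\ge1-1/N$. Thus $\lambda$ in theorem 2 cannot be replaced by $c\lambda$ for any constant $c>1$.*
3. *There are group comparisons of three items with $\hat\theta_{\min}$ arbitrarily small and $1-\rho\le\frac43\gamma\hat\theta_{\min}$.*

**Proof.** For part 1, let $H$ be the self-adjoint operator on $L^2(\hat Q)$ with $E[u\,Hu]=\mathcal H(u)$. By equation 2.5 and lemma 1, one iteration maps $u$ to $u-Hu+O(\|u\|^2)$. The iteration preserves total mass, so $H$ preserves functions of mean zero. Thus $\gamma$ is an eigenvalue of $H$ with an eigenfunction $u$ of mean zero. Starting from $\theta_i(0)=\hat\theta_i(1+\varepsilon u_i)$ gives

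$$
\Phi(Q(t))=\tfrac12\varepsilon^2(1-\gamma)^{2t}Eu^2+o(\varepsilon^2)
$$

for each fixed $t$. Let $\varepsilon\to0$ and apply lemma 1.

For part 2, compare item 0 with each of the items $1,\dots,N$, using equal weights. Choose the ratios to agree with $\hat Q=(1-Np,p,\dots,p)$. Then

$$
\mathcal E(u)=\frac{p(1-Np)}{N\{1-(N-1)p\}}\sum_{j=1}^N(u_j-u_0)^2.
$$

Also $\operatorname{Var}(u)\le p\sum_j(u_j-u_0)^2$, with equality when $\sum_j(u_j-u_0)=0$. Therefore $\lambda\to1/N$ as $p\to0$.

Fix $Q=(1-Ns,s,\dots,s)$ with $0<s<1/N$. As $p\to0$, we have $G^n\to1-Ns$, $Z^n\to1-s$, and $\theta_0^+\to(1-Ns)/(1-s)$. The other coordinates of $Q^+$ are at least $(1-1/N)s$. Hence

$$
\Phi(Q)\to\frac{Ns}{1-Ns},\qquad\Phi(Q^+)\to\frac{(N-1)s}{1-Ns},
$$

and the ratio tends to $1-1/N$. A bound $\rho\le1/(1+c\lambda)$ would thus force $c\le N/(N-1)$ for every $N$.

For part 3, compare $\{1\}$ with $\{2,3\}$ and $\{3\}$ with $\{1,2\}$, using equal weights. Choose the ratios to agree with $\hat Q=(\frac{1-p}2,p,\frac{1-p}2)$, where $0<p\le1/3$. This is the only zero of $F$. A point $Q=(\frac{1-s}2,s,\frac{1-s}2)$ is mapped to the point of the same form with

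$$
s^+=\frac{(1+p)s}{1+s}.
$$

Differentiation at $s=p$ shows that $H$ has eigenvalue $p/(1+p)$ in this direction. In the orthogonal direction $u=(1,0,-1)$, equation 3.2 gives $\mathcal H(u)/Eu^2=1/(1+p)$. Therefore $\gamma\hat\theta_{\min}=p^2/(1+p)\ge\frac34p^2$.

As $s\to0$, we have $K(Q)\to\infty$ and $K(Q)-K(Q^+)\to p\log(1+p)\le p^2$. Hence $\rho\ge e^{-p^2}\ge1-p^2$. ∎

## 5 Rates for Pairwise Designs

The gap $\lambda$ depends on $\hat Q$. When every pair is compared, it can be bounded before any estimation, even for inconsistent data.

**Theorem 4.** *Complete pairwise comparisons: Suppose that there is one comparison for each pair of items, that the weights are equal, and that all ratios lie in $[a,1-a]$ with $0<a\le1/2$. Then*

$$
\frac{a\,(a/6)^{1/a}}{d-1}\le\lambda\le\frac2{d-1}.
$$

*For fixed $a$, the uniform starting point therefore reaches divergence $\varepsilon$ from $\hat Q$ in $O(d\log(d/\varepsilon))$ iterations.*

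**Proof.** We omit hats and order the items so that $\theta_1\ge\dots\ge\theta_d$. Index comparisons by pairs, and let $\alpha_{ij}$ be the ratio of $i$ against $j$. Note that $G^{ij}\ge\min(\theta_i,\theta_j)$. Put

$$
r_{ij}=\frac{\alpha_{ij}G^{ij}}{\theta_i}=\Big(\frac{\alpha_{ij}\theta_j}{\alpha_{ji}\theta_i}\Big)^{\alpha_{ji}}.
$$

The fixed-point equation shows that

$$
\sigma=\sum_{j\ne i}\frac{1-r_{ij}}{Z^{ij}}=\sum_n\frac1{Z^n}-N
$$

does not depend on $i$. We claim that

$$
d\theta_1\le(6/a)^{1/a}. \tag{5.1}
$$

This is immediate if $ad<2$, so assume that $ad\ge2$.

First take $i=d$, for which $r_{dj}\ge a(\theta_j/\theta_d)^a\ge a$. If $r_{d1}<1$, then $\theta_1<a^{-1/a}\theta_d$, and equation 5.1 follows. Otherwise the term $j=1$ of $\sigma$ is nonpositive. For $1<j<d$, we have $Z^{dj}\ge1-\theta_j\ge1/2$, so $1/Z^{dj}\le1+2\theta_j$. Hence $\sigma\le(1-a)d$.

Next take $i=1$. Since $z^{-z}\le3/2$ on $(0,1)$, we have $r_{1j}\le\frac32(\theta_j/\theta_1)^a$. Each term of $\sigma$ is at least $1-2r_{1j}$. For $r_{1j}\le1$ this follows from $Z^{1j}\le1$. For $r_{1j}>1$ it follows from $G^{1j}\ge\theta_1$, which gives $Z^{1j}\ge1/2$. By concavity,

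$$
\sigma\ge d-1-3\sum_j(\theta_j/\theta_1)^a\ge d-1-3d(d\theta_1)^{-a}.
$$

The two bounds on $\sigma$ give $3d(d\theta_1)^{-a}\ge ad-1\ge ad/2$. This proves equation 5.1.

Now $\psi^{ij}\ge G^{ij}\ge\theta_i\theta_j/\theta_1$ and $\alpha_{ij}\alpha_{ji}\ge a/2$. Since $\operatorname{Var}(u)=\sum_{i<j}\theta_i\theta_j(u_i-u_j)^2$, equation 3.1 gives $\lambda\ge a/\{d(d-1)\theta_1\}$. Equation 5.1 then yields the lower bound.

For the upper bound, let $u$ be the indicator of item $d$. The comparisons that omit this item have total weight $1-2/d$, and each has $\pi^n_d\ge\theta_d$. The fixed-point equation therefore bounds $\sum_{n:\,d\in B^n}w^n\pi^n_d$, and hence $\mathcal E(u)$, by $2\theta_d/d$. Finally, $\operatorname{Var}(u)\ge\theta_d(1-1/d)$. The iteration count follows from corollary 1. ∎

The factor $d$ is necessary. In this design, $\theta_i(t)\ge(1-2/d)^t\theta_i(0)$ for all data, because each item is absent from most comparisons. This gives one explanation for the slow convergence reported by Fujimoto et al. (2011). On a sparse graph, the slowdown can be much greater.

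**Example 1:** A Path with Weak Items in the Middle. Take items $-L,\dots,L$ and compare neighbors with equal weights. Choose the ratios to agree with $\hat\theta_i\propto2^{|i|}$, so that every ratio is $1/3$ or $2/3$. For $u_i=\operatorname{sign}(i)$, we have

$$
\mathcal E(u)=\frac{2\hat\theta_0}{3L},\qquad\operatorname{Var}(u)=1-\hat\theta_0,\qquad\hat\theta_0=\frac1{2^{L+2}-3}.
$$

Thus $\gamma=\lambda\le2^{-L}$. By theorem 3, halving $\Phi$ can take a number of iterations exponential in $d$. The dependence of $\lambda$ on the strengths therefore reflects the actual behavior of the algorithm.

## 6 Discussion and Concluding Remarks

We characterized the designs for which the *em* objective has a unique positive minimizer for all positive ratios and weights. Whenever such a minimizer exists, we proved a geometric contraction from every positive starting point. For connected comparisons of single items, the contraction is controlled by a spectral gap with the best possible coefficient. The proof uses both projections: the *e*-step supplies the weight $1/(2r^2)$ in equation 3.8, and the *m*-step supplies the weight $1/r^3$.

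Some questions remain. The best universal factor for individual designs lies between $1-\lambda$ and $1/(1+\lambda)$, which differ by less than $\lambda^2$, and we have not determined it exactly. For inconsistent data, the local gap $\gamma$ can exceed $\lambda$ by at most the amount in equation 3.4, and we do not claim that our rate is tight for each such data set. Finally, theorem 2 concerns fixed weights. It applies to each inner estimation in the weight adaptation method of Fujimoto et al. (2011), but it does not establish convergence of the weights.
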